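\documentclass[a4paper,12pt]{amsart}
\usepackage{amsmath,amsthm,amssymb,mathrsfs}
\usepackage[colorlinks]{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{df}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}

\def\N{\mathbb{N}}
\def\R{\mathbb{R}}
\def\C{\mathcal{C}}
\def\B{\mathcal{B}}
\newcommand{\PP}{\mathscr{P}}
\newcommand{\Int}{\operatorname{int}}
\newcommand{\hh}{\underline{h}}

\begin{document}

\title[Bowen's equations without a fixed partition]{Bowen's equations and variational principles for invariance pressure without a fixed partition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Yang, Chen, Yang and Zhou proved Bowen's equations for a discrete-time control system with a fixed invariant partition, and a variational principle for clopen partitions and compact sets. We extend the variational principle to all Borel invariant partitions and all analytic sets, and then remove the partition. For Lipschitz systems and compact controlled invariant sets of finite upper box dimension, the root of Bowen's equation for the outer Pesin-Pitskel invariance pressure of an analytic subset is a supremum over measures. If the controlled invariant set is also strongly invariant, the root for the inner invariance pressure is given by a minimax formula over measures and strongly invariant partitions, and an optimal measure exists. For $\alpha$-H\"older systems these two formulas hold up to an error $\log(1/\alpha)/\min\psi$, where $\psi>0$ is the scaling function. This error bound is sharp.
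\end{abstract}
\keywords{Control systems; Bowen's equations; Invariance pressure; Analytic sets; Variational principle; Minimax formula}
\subjclass[2020]{37A35, 37B40, 93C55, 28A78}
\maketitle

\section{Introduction}

Pressure, dimension and measures are linked by two kinds of results. The first goes back to Bowen \cite{b79}, who obtained the Hausdorff dimension of a quasi-circle as the zero of a pressure function. The BS dimension of Barreira and Schmeling \cite{bs00} and the induced pressure of \cite{jkl14,xc15} solve equations of the same type. The second kind consists of variational principles on subsets. Feng and Huang \cite{fh12} expressed Bowen entropy as a supremum of local entropies of measures, for compact sets and, in systems of finite entropy, for analytic sets. Wang and Chen \cite{wc12} carried their method over to BS dimension.

In control theory, the topological feedback entropy of Nair et al.\ \cite{nemm04} and the invariance entropy of Colonius and Kawan \cite{ck09} measure the data rate needed to keep a system in a set $Q$; see \cite{ckn13,k13}. Colonius, Santana and Cossich \cite{csc19} introduced the corresponding pressure, and Huang and Zhong \cite{hz18,zh19} studied versions of dimension type. Measures have entered the theory in several ways. Colonius \cite{c18} worked with quasi-stationary measures. Nie, Wang and Huang \cite{nwh22} proved a variational principle in which the entropy of a measure is defined from the pressure by duality. Wang, Huang and Sun \cite{whs19} and Zhong \cite{z20} proved principles of Feng-Huang type for a fixed invariant partition.

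The work closest to ours is that of Yang, Chen, Yang and Zhou \cite{ycyz}. For a fixed invariant partition $\C$, they showed that the induced invariance pressure and the BS invariance dimension are roots of Bowen's equations \cite[Theorems 1.2 and 1.3]{ycyz}. They also proved a variational principle for the second root, for compact sets and clopen $\C$ \cite[Theorem 1.4]{ycyz}. This leaves two restrictions. A connected set $Q$ has no non-trivial clopen partition. Moreover, a partition describes one feedback law, whereas the minimal data rate is an optimum over all feedback laws. The purpose of this paper is to remove both restrictions.

Throughout, $\varSigma=(\N,X,U,U^{\N},\phi)$ is a discrete-time control system $x_{n+1}=F_{u_n}(x_n)$, and $Q$ is a non-empty compact controlled invariant set. We write $M(Q)$ for its set of Borel probability measures. We fix $\varphi,\psi\in C(U,\R)$ with $m:=\min\psi>0$. For $G\subset Q$, let $\PP(G)$ be the set of invariant partitions whose trajectories lie in $G$ at all positive times.

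We start with Bowen's equation for the invariance pressure $P_G$ defined by spanning sets of controls. The induced pressure $P_{G,\psi}$ is also defined without a partition (Definition \ref{df:ind}).

\begin{thm}\label{thm:A}
Let $G=Q$ or $G=\Int Q$, and suppose that $\PP(G)\neq\emptyset$. Then the limit defining $P_{G,\psi}(\varphi)$ exists and is the unique root of the equation $P_G(\varphi-t\psi)=0$. Moreover,
$$P_{G,\psi}(\varphi)=\inf_{\C\in\PP(G)}P_{inv,\psi}(\varphi,Q,\C),$$
where $P_{inv,\psi}(\varphi,Q,\C)$ is the induced invariance pressure of \cite{ycyz}.
\end{thm}

Next we turn to subsets. The dimensions and the measure-theoretic quantities below are defined in subsection 4.1. For $\varphi=0$, the numbers $\dim_\C(\varphi,\psi,Z)$ and $\hh_{\mu,\C}(\varphi,\psi)$ are the BS invariance dimension and the measure-theoretic lower BS invariance pressure of $\psi$ from \cite{ycyz}. Thus the following theorem contains \cite[Theorem 1.4]{ycyz}.

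\begin{thm}\label{thm:B}
Let $\C$ be any (Borel) invariant partition of $Q$, and let $Z\subset Q$ be a non-empty analytic set. Then
$$\dim_\C(\varphi,\psi,Z)=\sup\{\hh_{\mu,\C}(\varphi,\psi):\mu\in M(Q),\ \mu(Z)=1\}.$$
This number is the unique root of $P_\C(\varphi-t\psi,Z)=0$, where $P_\C$ denotes the Pesin-Pitskel invariance pressure with respect to $\C$.
\end{thm}

To dispense with $\C$, we cover $Z$ by the sets of states that a single control keeps in $N_\epsilon=\{x\in X:d(x,Q)<\epsilon\}$, and let $\epsilon\to0$. The resulting quantities carry the subscript \emph{out}. Here the regularity of the system matters. For $0<\alpha\le1$, consider the following condition.

\medskip
\noindent$(H_\alpha)$\quad \emph{The set $Q$ has finite upper box dimension, and there are $L\ge1$ and $r>0$ such that $d(F_ux,F_uy)\le L\,d(x,y)^\alpha$ for all $u\in U$ and $x,y\in N_r$.}
\medskip

For example, $(H_1)$ holds for every $Q$ when $X=\R^d$ and the maps $F_u$ are locally Lipschitz uniformly in $u$. No controllability, invertibility or hyperbolicity is required.

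\begin{thm}\label{thm:C}
Suppose that $(H_\alpha)$ holds, and let $Z\subset Q$ be a non-empty analytic set. Then
$$\dim_{out}(\varphi,\psi,Z)-\frac{\log(1/\alpha)}{m}\le\sup_{\mu(Z)=1}\hh_{\mu,out}(\varphi,\psi)\le\dim_{out}(\varphi,\psi,Z).$$
If $\alpha=1$, the common value is the unique root of $P_{out}(\varphi-t\psi,Z)=0$.
\end{thm}

The set $Q$ is \emph{strongly invariant} if for each $x\in Q$ there is $u\in U$ with $F_u(x)\in\Int Q$. This is the setting of \cite{nemm04} and \cite[Section 2]{csc19}. Then $P_{int}:=P_{\Int Q}$ is the inner invariance pressure, and $P_{int}(0)$ is the strong topological feedback entropy \cite{ckn13}. The measures supplied by Theorem \ref{thm:B} depend on the partition. For Lipschitz systems, one measure gives the optimal lower bound for all partitions in $\PP(\Int Q)$ at once.

\begin{thm}\label{thm:D}
Let $Q$ be strongly invariant, let $t^*$ be the root of $P_{int}(\varphi-t\psi)=0$, and let $\C$ range over $\PP(\Int Q)$. Then
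$$t^*=\inf_\C\dim_\C(\varphi,\psi,Q)=\inf_\C\sup_{\mu\in M(Q)}\hh_{\mu,\C}(\varphi,\psi).$$
If $(H_\alpha)$ holds, there is $\mu\in M(Q)$ such that
$$\inf_\C\hh_{\mu,\C}(\varphi,\psi)\ge t^*-\frac{\log(1/\alpha)}{m}.$$
In particular, under $(H_1)$,
$$t^*=\max_{\mu\in M(Q)}\inf_\C\hh_{\mu,\C}(\varphi,\psi).$$
\end{thm}

The last formula is a counterpart for control systems of the local variational principle of Blanchard, Glasner and Host \cite{bgh97}, in which one measure serves all partitions finer than a given open cover. Unlike that principle, it can fail for systems that are merely continuous. In fact, the error term in Theorems \ref{thm:C} and \ref{thm:D} is sharp.

\begin{thm}\label{thm:E}
Let $0<\alpha<1$ and $\eta>0$. There are a system with compact $X$ and finite $U$, and a strongly invariant clopen set $Q$ satisfying $(H_\alpha)$, such that $\dim_{out}(0,1,Q)=P_{int}(0)$ and, for every $\mu\in M(Q)$,
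$$\hh_{\mu,out}(0,1)\le\inf_{\C\in\PP(Q)}\hh_{\mu,\C}(0,1)\le P_{int}(0)-\log(1/\alpha)+\eta.$$
\end{thm}

As in \cite{fh12,whs19,ycyz}, we obtain measures from weighted covers by Howroyd's method \cite{h95}. Those papers pass from weighted to ordinary covers by the Vitali lemma or by the disjointness of cylinders. Neither is available for the sets attached to controls, which may overlap arbitrarily. We use instead the covering estimate of Lov\'asz \cite{l75} and Chv\'atal \cite{ch79}. Its loss is only logarithmic in the number of states to be distinguished up to time $n$, and under $(H_\alpha)$ this logarithm is $O(n\alpha^{-n})$.

Section 2 fixes the setting and collects the basic tools. Theorem \ref{thm:A} is proved in section 3, Theorems \ref{thm:B} and \ref{thm:C} in section 4, and Theorems \ref{thm:D} and \ref{thm:E} in section 5.

\section{The setup and some basic tools}

In this section, we fix notation and prove the lemmas shared by the later sections.

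\subsection{Discrete-time control systems}
Let $(X,d)$ be a metric space, let $U$ be a compact metric space, and let $F_u:X\to X$ be continuous for each $u\in U$. Put $\N=\{0,1,\dots\}$ and $U^*=\bigcup_{n\ge1}U^n$. For $\omega=(\omega_0,\dots,\omega_{n-1})$, $j\le n$ and $f\in C(U,\R)$, write
$$|\omega|=n,\qquad\phi(j,x,\omega)=F_{\omega_{j-1}}\circ\dots\circ F_{\omega_0}(x),\qquad Sf(\omega)=\sum_{i<n}f(\omega_i).$$
The norm $\|f\|$ is the supremum norm. A compact set $Q$ is \emph{controlled invariant} if each of its points is kept in $Q$ forever by some control sequence. For $G\subset X$, let
$$Q(\omega,G)=\{x\in Q:\phi(j,x,\omega)\in G\text{ for }1\le j\le|\omega|\}.$$
This set is Borel if $G$ is Borel, and open in $Q$ if $G$ is open.

An \emph{invariant partition} $\C=(\mathcal A,\tau,\nu)$ consists of a finite Borel partition $\mathcal A$ of $Q$, an integer $\tau\ge1$ and a map $\nu:\mathcal A\to U^\tau$ such that $A\subset Q(\nu(A),Q)$ for all $A\in\mathcal A$. It belongs to $\PP(G)$ if $A\subset Q(\nu(A),G)$ for all $A$. We call the members of $\PP(\Int Q)$ \emph{strongly invariant partitions}. By compactness, they exist exactly when $Q$ is strongly invariant.

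For $x\in Q$, put $x_0=x$, let $A_j(x)$ be the member of $\mathcal A$ containing $x_j$, and put $x_{j+1}=\phi(\tau,x_j,\nu(A_j(x)))$. The \emph{cylinder} of length $n$ at $x$ and its control are
\begin{align*}
Q_n(x,\C)&=\{y\in Q:A_j(y)=A_j(x)\text{ for }0\le j<n\},\\
\omega^n_\C(x)&=\nu(A_0(x))\cdots\nu(A_{n-1}(x))\in U^{n\tau}.
\end{align*}
The cylinders of length $n$ form a Borel partition of $Q$, and
\begin{equation}\label{eq:cyl}
Q_n(x,\C)\subset Q(\omega^n_\C(x),G)\quad\text{for }\C\in\PP(G).
\end{equation}

Every pressure $P$ in this paper is non-decreasing in the potential and satisfies $P(f+c)=P(f)+c$ for constants $c$. If $P(0)$ is finite, it follows that $P$ is finite everywhere and that, for $s<t$,
\begin{equation}\label{eq:slope}
(t-s)m\le P(\varphi-s\psi)-P(\varphi-t\psi)\le(t-s)\|\psi\|.
\end{equation}
In that case $P(\varphi-t\psi)=0$ has exactly one root.

Condition $(H_\alpha)$ is used only through the next lemma.

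\begin{lem}\label{lem:cells}
Assume $(H_\alpha)$. There is $D>0$ such that, for $0<\epsilon<\min\{1,r/2\}$ and $n\ge1$, the set $Q$ has a finite Borel partition $\xi_n$ with the following properties.
\begin{enumerate}
\item $\log\#\xi_n\le D\alpha^{-n}\log(eL^n/\epsilon)$. Hence
$$\limsup_{n\to\infty}\tfrac1n\log(1+\log\#\xi_n)\le\log(1/\alpha).$$
\item If $x,y$ lie in one member of $\xi_n$, $\omega\in U^n$ and $x\in Q(\omega,N_\epsilon)$, then $d(\phi(j,x,\omega),\phi(j,y,\omega))<\epsilon$ for $0\le j\le n$.
\end{enumerate}
\end{lem}

\begin{proof}
Choose $D$ so that, for each $\delta\in(0,1)$, the set $Q$ has a Borel partition into at most $(e/\delta)^D$ sets of diameter less than $\delta$. Put $\delta_0=\epsilon$ and $\delta_{k+1}=(\delta_k/L)^{1/\alpha}\le\delta_k$. Let $\xi_n$ be such a partition for $\delta=\delta_n$. Since $\log(1/\delta_n)\le\alpha^{-n}\log(L^n/\epsilon)$, we get (1).

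For (2), we show by induction that the distance at time $j$ is less than $\delta_{n-j}$. This holds for $j=0$. If it holds for some $j<n$, then both points at time $j$ lie in $N_{2\epsilon}\subset N_r$. So the next distance is less than $L\delta_{n-j}^\alpha=\delta_{n-j-1}$.
\end{proof}

\subsection{Weighted covers}
The next two lemmas are known, and we include their short proofs. The first is due to Lov\'asz \cite{l75} and Chv\'atal \cite{ch79}. The second is Howroyd's argument \cite{h95}.

\begin{lem}\label{lem:round}
Let $E$ be a non-empty finite set, and let $(B_i)_{i\in I}$ be a finite family of sets with costs $w_i>0$. Suppose that $c_i\ge0$ and $\sum_ic_i\chi_{B_i}\ge1$ on $E$. Then there is $J\subset I$ such that $E\subset\bigcup_{i\in J}B_i$ and
$$\sum_{i\in J}w_i\le(1+\log\#E)\sum_{i\in I}c_iw_i.$$
\end{lem}

\begin{proof}
Put $W=\sum_ic_iw_i$. For non-empty $R\subset E$ we have $\sum_ic_i\#(B_i\cap R)\ge\#R$. Hence some $i$ satisfies $w_i\le W\#(B_i\cap R)/\#R$. Starting from $R=E$, select such an $i$, replace $R$ by $R\setminus B_i$, and repeat until $R$ is empty. A step that reduces $\#R$ from $a$ to $b$ costs at most $W\sum_{b<j\le a}1/j$. The total is at most $W(1+\log\#E)$.
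\end{proof}

\begin{lem}\label{lem:HB}
Let $(V_i)_{i\in I}$ be an open cover of a non-empty compact metric space $Y$, and let $w_i>0$ and $a>0$. Suppose that $\sum_ic_iw_i\ge a$ for every finitely supported $c\ge0$ with $\sum_ic_i\chi_{V_i}\ge1$. Then some Borel probability measure $\mu$ on $Y$ satisfies $\mu(V_i)\le w_i/a$ for all $i$.
\end{lem}

\begin{proof}
For $g\in C(Y,\R)$, let $p(g)$ be the infimum of $\sum_ic_iw_i$ over finitely supported $c\ge0$ with $\sum_ic_i\chi_{V_i}\ge g$. Then $p$ is finite and sublinear, $p(g)=0$ for $g\le0$, and $p(1)\ge a$. The Hahn-Banach theorem gives a linear functional $\Lambda\le p$ with $\Lambda(1)=p(1)$. It is positive, so $\Lambda(g)=p(1)\int g\,d\mu$ for a probability measure $\mu$. If $g$ is continuous and $0\le g\le\chi_{V_i}$, then $\Lambda(g)\le w_i$. Since $V_i$ is open, the supremum over these $g$ gives $p(1)\mu(V_i)\le w_i$.
\end{proof}

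\section{Bowen's equation for invariance pressure}

In this section, we define the induced invariance pressure by spanning sets of controls and prove Theorem \ref{thm:A}.

\subsection{Induced invariance pressure without partitions}
Let $G\subset Q$. A finite set $\mathcal S\subset U^*$ is \emph{$G$-spanning} if the sets $Q(\omega,G)$, $\omega\in\mathcal S$, cover $Q$. For $G$ as in Theorem \ref{thm:A} and $\Omega\subset U^*$, put
$$a(f,\Omega)=\inf\Big\{\sum_{\omega\in\mathcal S}e^{Sf(\omega)}:\mathcal S\subset\Omega\text{ is $G$-spanning}\Big\}.$$
Concatenation shows that $a(f,U^n)$ is submultiplicative in $n$. It is finite since $\PP(G)\ne\emptyset$, and it is at least $e^{-n\|f\|}$. So the \emph{invariance pressure} \cite{csc19}
$$P_G(f)=\lim_{n\to\infty}\frac1n\log a(f,U^n)$$
exists and is finite. For $T\ge0$, let $\Omega_T$ be the set of words whose $\psi$-sum first exceeds $T$ at the last letter:
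$$\Omega_T=\{\omega\in U^*:S\psi(\omega)-\psi(\omega_{|\omega|-1})\le T<S\psi(\omega)\}.$$

\begin{df}\label{df:ind}
The \emph{$\psi$-induced invariance pressure} of $\varphi$ is
$$P_{G,\psi}(\varphi)=\lim_{T\to\infty}\frac1T\log a(\varphi,\Omega_T).$$
\end{df}

For an invariant partition $\C$, recall the upper capacity invariance pressure
$$P_{inv}(f,Q,\C)=\limsup_{n\to\infty}\frac1{n\tau}\log\sum e^{Sf(\omega_\C^n(x))},$$
where the sum has one term for each cylinder of length $n$. All we need about $P_{inv,\psi}(\varphi,Q,\C)$ is \cite[Theorem 1.2]{ycyz}: it is the unique root of $P_{inv}(\varphi-t\psi,Q,\C)=0$.

For any $G\subset Q$, a \emph{$G$-weight} is a finitely supported function $c:U^*\to[0,\infty)$ with $\sum_\omega c(\omega)\chi_{Q(\omega,G)}\ge1$ on $Q$. Its \emph{cost} is $[c]_f=\sum_\omega c(\omega)e^{Sf(\omega)}$.

\begin{lem}\label{lem:concat}
Let $c$ be a $G$-weight with $[c]_f\le1$, supported on words of length at most $\ell$. For each $T\ge0$ there is a $G$-weight $c'$ supported in $\Omega_T$ with $[c']_f\le e^{\ell\|f\|}$. It can be taken integer-valued if $c$ is. The same holds with $U^n$, $n\ge1$, in place of $\Omega_T$.
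\end{lem}

\begin{proof}
Starting from $c$, we modify the weight in rounds. In one round, each word $\zeta$ of the current support with $S\psi(\zeta)\le T$ loses its mass $b$, and mass $b\,c(\omega)$ is added to $\zeta\omega$ for every $\omega$. If $x\in Q(\zeta,G)$, then $\phi(|\zeta|,x,\zeta)\in Q$. Hence
$$\chi_{Q(\zeta,G)}\le\sum_\omega c(\omega)\chi_{Q(\zeta\omega,G)},$$
and the result of a round is again a $G$-weight. The cost does not increase, since $[c]_f\le1$.

After $k$ rounds, every word of the support with $\psi$-sum at most $T$ has length greater than $k$. As $m>0$, the process stops. Each word in the final support has a prefix in $\Omega_T$, obtained by deleting fewer than $\ell$ letters. Move its mass to this prefix. The sets $Q(\cdot,G)$ can only grow, and the cost grows by a factor of at most $e^{\ell\|f\|}$. All these operations preserve integrality. For the last assertion, take $\psi=1$ and $T=n-1$.
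\end{proof}

For $G$ as in Theorem \ref{thm:A}, we deduce that
\begin{equation}\label{eq:neg}
P_G(f)<0\iff a(f,U^*)<1.
\end{equation}
The forward implication is immediate. Conversely, if $a(f,U^*)<1$, then the indicator $c$ of some $G$-spanning set has $[c]_{f+\delta}\le1$ for some $\delta>0$. By Lemma \ref{lem:concat}, the numbers $a(f+\delta,U^n)$ are bounded. Hence $P_G(f)\le-\delta$.

\subsection{Proof of Theorem \ref{thm:A}}
\begin{proof}
By \eqref{eq:slope}, the equation $P_G(\varphi-t\psi)=0$ has a unique root $t^*$.

\emph{Step 1. We show $P_{G,\psi}(\varphi)=t^*$.} Since $|S\psi-T|\le\|\psi\|$ on $\Omega_T$, we have for every $t$
$$e^{-|t|\|\psi\|}a(\varphi-t\psi,\Omega_T)\le e^{-tT}a(\varphi,\Omega_T)\le e^{|t|\|\psi\|}a(\varphi-t\psi,\Omega_T).$$
For $t=t^*$, \eqref{eq:neg} gives $a(\varphi-t\psi,\Omega_T)\ge1$. For $t>t^*$, \eqref{eq:neg} and Lemma \ref{lem:concat} show that $a(\varphi-t\psi,\Omega_T)$ is bounded in $T$. Therefore $\frac1T\log a(\varphi,\Omega_T)\to t^*$.

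\emph{Step 2. We compare with partitions}, following the proof of \cite[Theorem 11]{csc19}. For $\C\in\PP(G)$, \eqref{eq:cyl} gives $P_G(f)\le P_{inv}(f,Q,\C)$ for all $f$. Hence $t^*\le P_{inv,\psi}(\varphi,Q,\C)$.

Let $t>t^*$ and $f=\varphi-t\psi$. Choose $\tau$ and a $G$-spanning set $\{\omega^1,\dots,\omega^q\}\subset U^\tau$ with $\rho:=\sum_ie^{Sf(\omega^i)}<1$. The non-empty sets $Q(\omega^i,G)\setminus\bigcup_{j<i}Q(\omega^j,G)$, with the controls $\omega^i$, form a partition $\C\in\PP(G)$. The sum over its cylinders of length $n$ is at most $\rho^n$. Thus $P_{inv}(f,Q,\C)<0$, and so $P_{inv,\psi}(\varphi,Q,\C)<t$.
\end{proof}

\section{Variational principles on analytic sets}

In this section, we prove one Frostman lemma for analytic sets and derive Theorems \ref{thm:B} and \ref{thm:C} from it. Recall that a non-empty subset of a Polish space is \emph{analytic} if it is a continuous image of $\N^\N$. Borel sets are analytic, and analytic sets are measurable for the completion of every Borel probability measure \cite{ke95}.

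\subsection{Pesin-Pitskel invariance pressure and Bowen's equation}
We use Carath\'eodory-Pesin structures, as in \cite{hz18,zh19,ycyz}. A \emph{basis} $\B$ consists of an integer $\tau\ge1$, disjoint index sets $I_n$ for $n\ge1$, and for each $i\in I_n$ a Borel set $B_i\subset Q$ and a word $\omega^i\in U^{n\tau}$. We require $\bigcup_{i\in I_n}B_i=Q$ for each $n$. Write $I_{\ge N}=\bigcup_{n\ge N}I_n$ and $w_i(f)=e^{Sf(\omega^i)}$. There are two main examples.
\begin{itemize}
\item The basis $\C$ consists of the cylinders of an invariant partition $\C$, with their controls.
\item The basis $\B_\epsilon$, for $\epsilon>0$, has $\tau=1$, $I_n=U^n$ and $B_\omega=Q(\omega,N_\epsilon)$.
\end{itemize}
For non-empty $Z\subset Q$, put
$$M_\B(f,Z,N)=\inf\Big\{\sum_{i\in J}w_i(f):J\subset I_{\ge N}\text{ countable},\ Z\subset\bigcup_{i\in J}B_i\Big\}.$$
This is non-decreasing in $N$, and we denote its limit by $M_\B(f,Z)$.

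\begin{df}
With the convention $\inf\emptyset=\infty$, let
\begin{align*}
P_\B(f,Z)&=\inf\{\lambda\in\R:M_\B(f-\lambda,Z)=0\},\\
\dim_\B(\varphi,\psi,Z)&=\inf\{t\in\R:M_\B(\varphi-t\psi,Z)=0\}.
\end{align*}
For $\mu\in M(Q)$ and $\B=\C$ or $\B=\B_\epsilon$, let
$$h_n(x)=\inf_{i\in I_n,\ x\in B_i}\frac{S\varphi(\omega^i)-\log\mu(B_i)}{S\psi(\omega^i)},\qquad\hh_{\mu,\B}(\varphi,\psi)=\int\liminf_{n\to\infty}h_n\,d\mu.$$
For $\B=\B_\epsilon$, the three quantities $P_\B$, $\dim_\B$ and $\hh_{\mu,\B}$ do not decrease as $\epsilon$ decreases. Their limits as $\epsilon\to0$ are denoted by $P_{out}$, $\dim_{out}$ and $\hh_{\mu,out}$.
\end{df}

The integral is well defined. Indeed, $h_n\ge-\|\varphi\|/m$. For $\B=\C$ the function $h_n$ is constant on cylinders of length $n$, and for $\B=\B_\epsilon$ the sets $\{h_n<s\}$ are open.

Note that $P_\B(f,Z)\ge\min f$. Since $M_\B$ is monotone in the potential,
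\begin{equation}\label{eq:bowen}
\begin{split}
P_\B(\varphi-t\psi,Z)<0&\implies t\ge\dim_\B(\varphi,\psi,Z),\\
P_\B(\varphi-t\psi,Z)>0&\implies t\le\dim_\B(\varphi,\psi,Z).
\end{split}
\end{equation}

\begin{prop}\label{prop:root}
The number $\dim_\C(\varphi,\psi,Z)$ is the unique root of $P_\C(\varphi-t\psi,Z)=0$. Under $(H_1)$, the number $\dim_{out}(\varphi,\psi,Z)$ is the unique root of $P_{out}(\varphi-t\psi,Z)=0$.
\end{prop}

\begin{proof}
The implications \eqref{eq:bowen} pass to the supremum over $\epsilon$. By \eqref{eq:slope}, it is therefore enough to show that the pressure of $0$ is finite. Clearly $P_\C(0,Z)\le\frac1\tau\log\#\mathcal A$. Under $(H_1)$, choose a point in each member of the partition $\xi_n$ of Lemma \ref{lem:cells}, and a word $\omega\in U^n$ keeping that point in $Q$. Then the whole member lies in $Q(\omega,N_\epsilon)$. This gives $P_{\B_\epsilon}(0,Z)\le D\log L$ for all small $\epsilon$.
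\end{proof}

One half of each variational principle is the usual mass distribution argument.

\begin{lem}\label{lem:mass}
Let $\B=\C$ or $\B=\B_\epsilon$, and let $\mu\in M(Q)$.
\begin{enumerate}
\item If $Z$ is analytic and $\mu(Z)=1$, then $\hh_{\mu,\B}(\varphi,\psi)\le\dim_\B(\varphi,\psi,Z)$.
\item If there are $K>0$ and $N$ with $\mu(B_i)\le Kw_i(\varphi-s\psi)$ for all $i\in I_{\ge N}$, then $\hh_{\mu,\B}(\varphi,\psi)\ge s$.
\end{enumerate}
\end{lem}

\begin{proof}
(1) Let $s<\hh_{\mu,\B}(\varphi,\psi)$. For some $N$, the set $E=\{x:h_n(x)>s\text{ for all }n\ge N\}$ has positive measure. If $i\in I_{\ge N}$ and $B_i$ meets $E$, then $\mu(B_i)\le w_i(\varphi-s\psi)$. Summing over the members of a cover of $Z$ that meet $E$, we get $M_\B(\varphi-s\psi,Z,N)\ge\mu(E)>0$. Hence $\dim_\B(\varphi,\psi,Z)\ge s$.

(2) For $n\ge N$ we have $h_n\ge s-|\log K|/(n\tau m)$ everywhere.
\end{proof}

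\subsection{A Frostman lemma for analytic sets}
In the next proposition the sets $B_i$ need not be open, disjoint or nested.

\begin{prop}\label{prop:frost}
Let $\B$ be a basis with every $I_n$ finite. Suppose that, for each $n$, the sets $B_i$ with $i\in I_n$ are unions of members of a partition of $Q$ into $D_n$ sets, where
$$\limsup_{n\to\infty}\frac1{n\tau}\log(1+\log D_n)\le\gamma<\infty.$$
Let $Z\subset Q$ be a non-empty analytic set with $P_\B(f,Z)>\gamma$. Then there are $a>0$, $N\ge1$ and $\mu\in M(Q)$, carried by a compact subset of $Z$, such that $\mu(B_i)\le w_i(f)/a$ for all $i\in I_{\ge N}$.
\end{prop}

\begin{proof}
Choose $\eta>0$ with $P_\B(f,Z)>\gamma+2\eta$. Fix $N\ge2$ such that $M_\B(f-\gamma-2\eta,Z,N)>0$ and
$$n^2(1+\log D_n)\le e^{(\gamma+\eta)n\tau}\quad\text{for }n\ge N.$$
Call $c:I_{\ge N}\to[0,\infty)$ \emph{admissible} for $E\subset Q$ if $\sum_ic_i\chi_{B_i}\ge1$ on $E$. For $g\in C(U,\R)$, let $W(g,E)$ be the infimum of $\sum_ic_iw_i(g)$ over all such $c$. Then $W(g,E)\le W(g,Q)<\infty$.

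\emph{Step 1. We show $W(f-\eta,Z)>0$.} Let $c$ be admissible for $Z$, and put
$$Z_n=\Big\{x\in Q:\sum_{i\in I_n}c_i\chi_{B_i}(x)\ge n^{-2}\Big\}.$$
Since $\sum_{n\ge N}n^{-2}<1$, the sets $Z_n$ with $n\ge N$ cover $Z$. Each $Z_n$ is a union of at most $D_n$ members of the $n$-th partition. If $Z_n\neq\emptyset$, pick one point in each of these members and apply Lemma \ref{lem:round} with the coefficients $n^2c_i$. We obtain a cover $(B_i)_{i\in J_n}$ of $Z_n$, with $J_n\subset I_n$, such that
$$\sum_{i\in J_n}w_i(f-\eta)\le n^2(1+\log D_n)\sum_{i\in I_n}c_iw_i(f-\eta).$$
Multiply by $e^{-(\gamma+\eta)n\tau}$, sum over $n$, and take the infimum over $c$. This gives $W(f-\eta,Z)\ge M_\B(f-\gamma-2\eta,Z,N)>0$.

\emph{Step 2. For $E_1\subset E_2\subset\cdots\subset Q$ and $\delta>0$, we show}
\begin{equation}\label{eq:incr}
W\Big(g-\delta,\bigcup_kE_k\Big)\le\sup_kW(g,E_k).
\end{equation}
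Let $b>\sup_kW(g,E_k)$. Choose $c^k$ admissible for $E_k$ with $\sum_ic_i^kw_i(g)<b$. Each coordinate $c_i^k$ is bounded in $k$. After passing to a subsequence, we may assume that $c^k_i\to c_i$ for every $i$. The relabelled $c^k$ is still admissible for $E_k$, because the sets increase. By Fatou's lemma, $\sum_ic_iw_i(g)\le b$.

Fix $\theta\in(0,1)$ and $l_0>N$. As each $I_n$ is finite, for every $l\ge l_0$ there is $k(l)\ge l$ with
$$\sum_{N\le n<l}\ \sum_{i\in I_n}|c_i^{k(l)}-c_i|<\theta.$$
For $i\in I_n$, put $c_i'=c_i+\sum_{l_0\le l\le n}c_i^{k(l)}$. If $x\in E_l$ with $l\ge l_0$, then
$$\sum_ic_i'\chi_{B_i}(x)\ge\sum_{i\in I_{\ge N}\setminus I_{\ge l}}c_i\chi_{B_i}(x)+\sum_{i\in I_{\ge l}}c_i^{k(l)}\chi_{B_i}(x)\ge1-\theta.$$
So $c'/(1-\theta)$ is admissible for $\bigcup_kE_k$. Since $w_i(g-\delta)\le e^{-\delta l}w_i(g)$ for $i\in I_{\ge l}$, we also have
$$\sum_ic_i'w_i(g-\delta)\le b+b\sum_{l\ge l_0}e^{-\delta l}.$$
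Letting $l_0\to\infty$, $\theta\to0$ and $b\to\sup_kW(g,E_k)$ proves \eqref{eq:incr}.

\emph{Step 3. We construct the measure.} We follow Choquet's capacitability argument (see \cite[Section 30]{ke95}), spreading the losses in \eqref{eq:incr} over a convergent series. There is a finer Polish topology on $Q$ in which the countably many sets $B_i$ are open, and $Z$ remains analytic in it \cite[13.1, 13.3 and 14.4]{ke95}. Hence there is a continuous surjection $\pi:\N^\N\to Z$ such that every $\pi^{-1}(B_i)$ is open.

Fix $0<a<W(f-\eta,Z)$ and put $g_j=f-2^{-j}\eta$. We choose $k_0,k_1,\dots\in\N$ so that the sets $Y_j=\{y\in\N^\N:y_l\le k_l\text{ for }l<j\}$ satisfy
$$W(g_j,\pi(Y_j))>a.$$
This holds for $j=0$. Suppose it holds for $j$. Apply \eqref{eq:incr} with $g=g_{j+1}$, $\delta=2^{-j-1}\eta$ and $E_k=\pi(Y_j\cap\{y_j\le k\})$ to find $k_j$.

The set $Y=\bigcap_jY_j$ is non-empty and compact. Each point of $Y_j$ agrees with a point of $Y$ in its first $j$ coordinates, so every open set containing $Y$ contains some $Y_j$. Let $c\ge0$ be finitely supported in $I_{\ge N}$, with $\sum_ic_i\chi_{\pi^{-1}(B_i)}\ge1$ on $Y$. The set where this inequality holds is open, so it contains some $Y_j$. Therefore
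$$\sum_ic_iw_i(f)\ge\sum_ic_iw_i(g_j)\ge W(g_j,\pi(Y_j))>a.$$
Apply Lemma \ref{lem:HB} to the sets $Y\cap\pi^{-1}(B_i)$, $i\in I_{\ge N}$. The image under $\pi$ of the resulting measure is carried by $\pi(Y)\subset Z$ and has the required bounds.
\end{proof}

\subsection{Proofs of Theorems \ref{thm:B} and \ref{thm:C}}
By Proposition \ref{prop:root} and Lemma \ref{lem:mass}(1), it only remains to bound the suprema from below.

\begin{proof}[Proof of Theorem \ref{thm:B}]
Let $s<\dim_\C(\varphi,\psi,Z)$. Then $P_\C(\varphi-s\psi,Z)>0$. The basis $\C$ satisfies the assumptions of Proposition \ref{prop:frost} with $D_n\le(\#\mathcal A)^n$ and $\gamma=0$. Apply it to $f=\varphi-s\psi$. By Lemma \ref{lem:mass}(2), we obtain $\mu$ with $\mu(Z)=1$ and $\hh_{\mu,\C}(\varphi,\psi)\ge s$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:C}]
Put $\gamma=\log(1/\alpha)$. Let $s,t$ be real numbers with
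$$s+\gamma/m<t<\dim_{out}(\varphi,\psi,Z),$$
and put $f=\varphi-s\psi$. Choose $0<\epsilon<\min\{1,r/2\}$ with $t<\dim_{\B_{2\epsilon}}(\varphi,\psi,Z)$. By \eqref{eq:bowen}, $P_{\B_{2\epsilon}}(\varphi-t\psi,Z)\ge0$. Hence $P_{\B_{2\epsilon}}(f,Z)\ge(t-s)m>\gamma$.

Take the partitions $\xi_n$ from Lemma \ref{lem:cells}. For $\omega\in U^n$, let $\widehat Q(\omega)$ be the union of the members of $\xi_n$ that meet $Q(\omega,N_\epsilon)$. Then
\begin{equation}\label{eq:sand}
Q(\omega,N_\epsilon)\subset\widehat Q(\omega)\subset Q(\omega,N_{2\epsilon}).
\end{equation}
The map $\widehat Q$ takes finitely many values on $U^n$. For each value $B$, choose $\omega^{n,B}\in U^n$ with $\widehat Q(\omega^{n,B})=B$ and
$$Sf(\omega^{n,B})\le1+\inf\{Sf(\omega):\omega\in U^n,\ \widehat Q(\omega)=B\}.$$
These sets and words form a basis $\B$ with finite index sets, $\tau=1$ and $D_n=\#\xi_n$. The second inclusion in \eqref{eq:sand} gives $P_\B(f,Z)\ge P_{\B_{2\epsilon}}(f,Z)>\gamma$.

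Let $a$, $N$ and $\mu$ be given by Proposition \ref{prop:frost}. For $n\ge N$, $\omega\in U^n$ and $B=\widehat Q(\omega)$, we have
$$\mu(Q(\omega,N_\epsilon))\le\mu(B)\le\frac1a\,e^{Sf(\omega^{n,B})}\le\frac ea\,e^{Sf(\omega)}.$$
By Lemma \ref{lem:mass}(2), $\hh_{\mu,out}(\varphi,\psi)\ge\hh_{\mu,\B_\epsilon}(\varphi,\psi)\ge s$. Since $\mu(Z)=1$ and $s$ is any real number below $\dim_{out}(\varphi,\psi,Z)-\gamma/m$, the proof is complete.
\end{proof}

\begin{rem}
Theorem \ref{thm:B} does not extend to all universally measurable sets. Take $F_u(x)=2x-u$ on $\R$, with $U=\{0,1\}$, $Q=[0,1]$, $\tau=1$ and the partition $\{[0,\frac12),[\frac12,1]\}$. The cylinders are dyadic intervals, so $\dim_\C(0,\log2,Z)$ is the Hausdorff dimension of $Z$. Zindulka \cite{zi12} showed that $[0,1]$ contains a universally null set $Z$ of Hausdorff dimension one. Every $\mu$ with $\mu(Z)=1$ is purely atomic, and so $\hh_{\mu,\C}(0,\log2)=0$.
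\end{rem}

\section{A minimax formula for inner invariance pressure}

In this section, we prove Theorem \ref{thm:D} in subsection 5.1 and Theorem \ref{thm:E} in subsection 5.2.

\subsection{One measure for all partitions}
The key is a Frostman lemma that holds at the critical value and for all words.

\begin{prop}\label{prop:crit}
Let $Q$ be strongly invariant and assume $(H_\alpha)$. If $P_{int}(f)\ge\log(1/\alpha)$, then there is $\mu\in M(Q)$ such that
$$\mu(Q(\omega,\Int Q))\le e^{Sf(\omega)}\quad\text{for all }\omega\in U^*.$$
\end{prop}

\begin{proof}
By Lemma \ref{lem:HB} with $a=1$, it suffices to show that $[c]_f\ge1$ for every $(\Int Q)$-weight $c$. Suppose instead that $[c]_f<1$, and choose $\delta>0$ with $[c]_{f+\delta}\le1$.

Put $G_\epsilon=\{x\in X:d(x,X\setminus Q)>\epsilon\}$, where $d(x,\emptyset)=\infty$. These open sets increase to $\Int Q$ as $\epsilon\downarrow0$. Since $c$ is finitely supported, the sets
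$$\Big\{x\in Q:\sum_\omega c(\omega)\chi_{Q(\omega,G_\epsilon)}(x)\ge1\Big\}$$
are open in $Q$ and increase to $Q$. By compactness, $c$ is a $G_\epsilon$-weight for some $0<\epsilon<\min\{1,r/2\}$. Lemma \ref{lem:concat} now gives $G_\epsilon$-weights $c_n$ supported in $U^n$ with $[c_n]_{f+\delta}\le K$. Neither $K$ nor $\epsilon$ depends on $n$.

Take $\xi_n$ from Lemma \ref{lem:cells} and pick one point in each of its members. By Lemma \ref{lem:round}, there is a finite set $\mathcal S_n\subset U^n$ such that the sets $Q(\omega,G_\epsilon)$, $\omega\in\mathcal S_n$, cover these points and
$$\sum_{\omega\in\mathcal S_n}e^{S(f+\delta)(\omega)}\le K(1+\log\#\xi_n).$$
A point at distance less than $\epsilon$ from a point of $G_\epsilon$ lies in $\Int Q$. So $\mathcal S_n$ is $(\Int Q)$-spanning, by Lemma \ref{lem:cells}(2). Lemma \ref{lem:cells}(1) then gives $P_{int}(f)+\delta\le\log(1/\alpha)$, a contradiction.
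\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:D}]
Covering $Q$ by cylinders of equal length shows that $P_\C(f,Q)\le P_{inv}(f,Q,\C)$ for all $f$. Comparing roots and using Theorem \ref{thm:A}, we get $\inf_\C\dim_\C(\varphi,\psi,Q)\le t^*$.

Conversely, let $\C\in\PP(\Int Q)$ and $t>\dim_\C(\varphi,\psi,Q)$. Then $Q$ has a countable cover by cylinders whose controls $\omega^i$ satisfy $\sum_ie^{S(\varphi-t\psi)(\omega^i)}<1$. By \eqref{eq:cyl}, the open sets $Q(\omega^i,\Int Q)$ cover $Q$, so finitely many of them do. By \eqref{eq:neg}, $P_{int}(\varphi-t\psi)<0$, that is, $t>t^*$. This proves the first equality. The second follows from Theorem \ref{thm:B}.

Now assume $(H_\alpha)$ and put $s=t^*-\log(1/\alpha)/m$. By \eqref{eq:slope}, the potential $f=\varphi-s\psi$ satisfies $P_{int}(f)\ge\log(1/\alpha)$. Take $\mu$ from Proposition \ref{prop:crit}. By \eqref{eq:cyl},
$$\mu(Q_n(x,\C))\le e^{Sf(\omega^n_\C(x))}$$
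for all $\C\in\PP(\Int Q)$, $x\in Q$ and $n\ge1$. Lemma \ref{lem:mass}(2) gives $\inf_\C\hh_{\mu,\C}(\varphi,\psi)\ge s$. If $\alpha=1$, then $s=t^*$, and the last formula follows because $\sup_\mu\inf_\C\le\inf_\C\sup_\mu$.
\end{proof}

Escape rates of measures are a standard source of lower bounds for invariance entropy \cite{k13}. For the inner pressure of a Lipschitz system, the best bound of this kind is exact.

\begin{cor}
Let $Q$ be strongly invariant and assume $(H_1)$. Then, for every $f\in C(U,\R)$,
$$P_{int}(f)=\max_{\mu\in M(Q)}\ \inf_{\omega\in U^*}\frac{Sf(\omega)-\log\mu(Q(\omega,\Int Q))}{|\omega|}.$$
\end{cor}

\begin{proof}
Suppose that the infimum for $\mu$ is at least $\lambda$. Summing the bounds $\mu(Q(\omega,\Int Q))\le e^{Sf(\omega)-\lambda n}$ over a spanning subset of $U^n$ gives $a(f,U^n)\ge e^{\lambda n}$. Hence $\lambda\le P_{int}(f)$. Proposition \ref{prop:crit}, applied to $f-P_{int}(f)$, gives a measure attaining equality.
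\end{proof}

\begin{rem}
Theorem \ref{thm:D} has no analogue for $P_Q$ and $\PP(Q)$ on general controlled invariant sets, even under $(H_1)$. Take $X=\R$, $U=\{0,1\}$ and $Q=\{0\}\cup\{2^{-j}:j\in\N\}$. Let $(e_j)$ be a binary sequence containing every finite word. Put $F_u(0)=0$, and put $F_u(2^{-j})=2^{-j-1}$ if $u=e_j$ and $F_u(2^{-j})=-2^{-j-1}$ otherwise. Extend $F_u$ affinely between these points and by constants outside $[0,1]$. The maps are $\frac32$-Lipschitz. Each word of length $n$ is the only one that keeps some point $2^{-j}$ in $Q$, so $P_Q(0)=\log2$. But $Q$ is countable, so $\hh_{\mu,\C}(0,1)=0$ for all $\mu$ and $\C$.
\end{rem}

\subsection{Sharpness for H\"older systems}
Our example iterates a familiar gap between ordinary and weighted covers. A set meeting every $k$-element subset of $\{1,\dots,q\}$ has at least $q-k+1$ elements. The uniform weight $1/k$ gives each such subset mass one, and its total mass is only $q/k$.

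\begin{proof}[Proof of Theorem \ref{thm:E}]
Choose an integer $p$ so large that $k=\lfloor\alpha^{-p}\rfloor\ge2$ and $\frac1p\log k>\log(1/\alpha)-\eta$. Then choose an integer $q>k$ with
\begin{equation}\label{eq:par}
\frac1p\log(q-k+1)-\frac1p\log\frac qk>\log(1/\alpha)-\eta.
\end{equation}

\emph{Step 1. We define the system.} Let $\Gamma$ be the set of $k$-element subsets of $\{1,\dots,q\}$. Give $Y=\Gamma^\N$ the metric $\rho(y,y')=2^{-\min\{n:y_n\ne y_n'\}}$. For $1\le j\le k$, define $\sigma_j:Y\to Y$ by $(\sigma_jy)_n=y_{kn+j}$. The map $y\mapsto(y_0,\sigma_1y,\dots,\sigma_ky)$ is a bijection from $Y$ onto $\Gamma\times Y^k$. If $\sigma_jy$ and $\sigma_jy'$ differ at place $n$, then $\rho(y,y')\ge2^{-k(n+1)}$. Hence
\begin{equation}\label{eq:hol}
\rho(\sigma_jy,\sigma_jy')\le2\rho(y,y')^{1/k}\le2\rho(y,y')^{\alpha^p}.
\end{equation}
Put $g_a(y)=\sigma_jy$ if $a$ is the $j$-th smallest element of $y_0$, and leave $g_a(y)$ undefined if $a\notin y_0$. Say that $y$ \emph{accepts} $a_1\cdots a_n$ if $g_{a_n}\circ\dots\circ g_{a_1}(y)$ is defined. Each $y$ accepts exactly $k^n$ words of length $n$.

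Let $\Theta=\{0\}\cup\{2^{-j}:j\in\N\}$, and put
$$Q=Y\times\{0,\dots,p-1\}\times\Theta,\qquad X=Q\cup\{*\}.$$
We call the last two coordinates the \emph{phase} and the \emph{clock}. For points of equal phase, set
$$d\big((y,i,z),(y',i,z')\big)=\max\{\rho(y,y')^{\alpha^i},|z-z'|\}.$$
All other pairs of distinct points have distance $1$. Then $X$ is a compact metric space of finite upper box dimension, and $Q=\Int Q=N_\epsilon$ for $0<\epsilon\le1$.

Let $U=\{1,\dots,q\}\times\{0,1\}$, and put $\theta_0(z)=z/2$ and $\theta_1(z)=1$. Define $F_{(a,v)}(*)=*$ and
$$F_{(a,v)}(y,i,z)=\begin{cases}(y,i+1,\theta_v(z)),&i<p-1,\\(g_a(y),0,\theta_v(z)),&i=p-1,\ a\in y_0,\\ {*},&i=p-1,\ a\notin y_0.\end{cases}$$
Clearly $Q$ is strongly invariant. Condition $(H_\alpha)$ holds with $L=2$ and $r=1$. Indeed, the estimate is trivial for points at distance $1$. Closer points of $Q$ have the same phase $i$ and the same symbol $y_0$. For them it follows from $\rho^{\alpha^{i+1}}=(\rho^{\alpha^i})^\alpha$ when $i<p-1$, and from \eqref{eq:hol} when $i=p-1$, since the maps $\theta_v$ do not increase distances.

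\emph{Step 2. We show}
\begin{equation}\label{eq:low}
\dim_{out}(0,1,Q)=P_{int}(0)\ge\frac1p\log(q-k+1).
\end{equation}
For $\epsilon\le1$, the basis $\B_\epsilon$ consists of the open sets $Q(\omega,\Int Q)$. Spanning subsets of $U^n$ give $\dim_{out}(0,1,Q)\le P_{int}(0)$. Compactness and \eqref{eq:neg} give the reverse inequality, as in the proof of Theorem \ref{thm:D}.

Call $\mathcal W\subset\{1,\dots,q\}^n$ \emph{complete} if every $y$ accepts one of its words. We claim that then $\#\mathcal W\ge(q-k+1)^n$. This is trivial for $n=0$. For $n\ge1$, let $\mathcal W_a$ be the set of words $w$ with $aw\in\mathcal W$. Suppose that $\mathcal W_{a_j}$ is incomplete for $k$ letters $a_1<\dots<a_k$, and let $y^j$ accept no word of $\mathcal W_{a_j}$. The point $y$ with $y_0=\{a_1,\dots,a_k\}$ and $\sigma_jy=y^j$ then accepts no word of $\mathcal W$, a contradiction. So at least $q-k+1$ of the sets $\mathcal W_a$ are complete, and the claim follows by induction.

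Given a spanning subset of $U^{pn}$, read the first components of its words at the times $p-1,2p-1,\dots,np-1$. Since every point $(y,0,0)$ is kept in $Q$, the resulting set is complete. This proves \eqref{eq:low}.

\emph{Step 3. For every $\mu\in M(Q)$, we show}
\begin{equation}\label{eq:up}
\inf_{\C\in\PP(Q)}\hh_{\mu,\C}(0,1)\le\frac1p\log\frac qk.
\end{equation}
We use Shannon's device of random coding. The clock lets a single partition use a fresh code at every step.

Fix $l\ge1$ and put $\tau=pl$. Choose independent, uniformly random linear orders $\prec_z$ on $\{1,\dots,q\}^l$, one for each $z\in\Theta$. For $x=(y,i,z)$, let $\mathbf a(x)$ be the $\prec_z$-first word accepted by $y$, and let $R(x)\in\{1,\dots,q^l\}$ be its position in $\prec_z$. Put $v(x)=1$ if $z=0$, and $v(x)=0$ otherwise.

The non-empty level sets of $(\mathbf a,v)$ form a finite Borel partition of $Q$. To the level $(a_1\cdots a_l,v)$, assign the control in which each of $(a_1,v),\dots,(a_l,v)$ is repeated $p$ times. Among any $p$ consecutive steps, exactly one starts from phase $p-1$. So this control keeps the level set in $Q$, and we obtain a random invariant partition $\C$.

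Fix $x\in Q$. Let $x_j$ be its state at time $j\tau$ under $\C$, let $z_j$ be the clock of $x_j$, and put $R_j(x)=R(x_j)$. If $z_0>0$, then $z_j=2^{-j\tau}z_0$. If $z_0=0$, then $z_j=2^{-(j-1)\tau}$ for $j\ge1$. In both cases the $z_j$ are distinct and are determined by $z_0$.

The point $x_j$ and the ranks $R_0(x),\dots,R_{j-1}(x)$ depend only on $\prec_{z_0},\dots,\prec_{z_{j-1}}$. Given these orders, $R_j(x)$ is distributed as the least element of a uniformly random $k^l$-element subset of $\{1,\dots,q^l\}$. Thus the $R_j(x)$ are independent and identically distributed, with mean
$$\frac{q^l+1}{k^l+1}\le\Big(\frac qk\Big)^l.$$
By Jensen's inequality and the strong law of large numbers, almost surely
\begin{equation}\label{eq:lln}
\lim_{n\to\infty}\frac1n\sum_{j<n}\log R_j(x)\le l\log\frac qk.
\end{equation}
The ranks are jointly measurable in $x$ and the orders. By Fubini's theorem, we can fix the orders so that \eqref{eq:lln} holds for $\mu$-almost every $x$.

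Put $H=\sum_{b=1}^{q^l}1/b\le1+l\log q$, and fix $z\in\Theta$. Points with initial clock $z$ and the same ranks $R_0,\dots,R_{n-1}$ lie in a single cylinder of length $n$. The numbers $\prod_{j<n}(Hb_j)^{-1}$ sum to $1$ over all $(b_j)\in\{1,\dots,q^l\}^n$. Hence the set of $x$ with initial clock $z$ and
$$\mu(Q_n(x,\C))\le n^{-2}\prod_{j<n}(HR_j(x))^{-1}$$
has measure at most $n^{-2}$. Since $\Theta$ is countable, the Borel-Cantelli lemma shows that $\mu$-almost every $x$ satisfies the reverse inequality for all large $n$. Together with \eqref{eq:lln}, this gives
$$\hh_{\mu,\C}(0,1)\le\frac1p\log\frac qk+\frac{\log(1+l\log q)}{pl}.$$
Letting $l\to\infty$ proves \eqref{eq:up}.

Finally, let $\C\in\PP(Q)$ be arbitrary. By \eqref{eq:cyl}, the function $h_{n\tau}$ of the basis $\B_\epsilon$ is at most the function $h_n$ of the basis $\C$. Hence $\hh_{\mu,out}(0,1)\le\hh_{\mu,\C}(0,1)$. The theorem now follows from \eqref{eq:par}, \eqref{eq:low} and \eqref{eq:up}.
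\end{proof}

\end{document}
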